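\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumptions}{Assumptions}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\hb}{\hat\beta}
\newcommand{\GF}{\mathrm{GF}}

\title{The iteration cost of implicit regularization\\ for high-dimensional gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many iterations gradient descent needs to become statistically efficient in the Gaussian random effects linear model if the objective carries no penalty. The step-sizes and the nonnegative momentum parameters may change at every iteration and may be arbitrary functions of the data, so that conjugate gradients and partial least squares are included. When the dimension $p$ is proportional to the sample size $n$, the answer is $(1+o(1))\min(n,p)$. Every schedule that is shorter by a fixed fraction misses the Bayes risk by a constant, whereas a suitable schedule of $\min(n,p)+1$ steps attains it exactly. Implicit regularization thus becomes efficient only at the cost of a direct solver, while gradient descent with an $\ell_2$ penalty comes within $\varepsilon$ of the Bayes risk in $O(\log(1/\varepsilon))$ steps.

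This is a special case of a result on all Krylov methods. Below the threshold, the best excess risk is exponential in the number of \emph{non-real} zeros of the residual polynomial, however many real zeros are added. We also show that, for small signal-to-noise ratios, no schedule below the threshold improves on optimally stopped gradient flow, and we classify the spectral filters that short schedules can imitate.
\end{abstract}

\section{Introduction}

Gradient descent (GD) for least squares can be protected against overfitting in two ways. One can add an $\ell_2$ penalty to the objective. Or one can leave the objective alone and rely on the parameters of the algorithm, above all on the stopping time. The second option, \emph{implicit regularization}, is widely regarded as a substitute for the first. Up to constant factors this view is justified \citep{AKT,Wu}.

\citet{SS} pointed out that the two options differ once one asks for \emph{statistical efficiency}. Their benchmark is optimally tuned ridge regression in a linear model with random effects. Computing it directly takes of the order of $np\,(n\wedge p)$ flops, which is the cost one wants to avoid. They show that the generalization error of regularized gradient descent (RGD) decreases monotonically to the benchmark, and that the penalty can be estimated from the data. They also show that unregularized GD with a constant step-size does not attain the benchmark, except in degenerate cases.

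The last statement is a strict inequality at a fixed sample size, for a family with two parameters. It leaves open whether the loss survives in high dimensions and, more importantly, whether a better schedule removes it. Practitioners vary the step-size, add momentum, restart, and choose all of this from the data. A run of $t$ iterations with varying step-sizes has $t$ free parameters. This is the dimension of the Krylov space in which the iterate lies, and that space contains vectors that are exponentially close to the ridge estimator. A count of parameters therefore suggests that a good schedule should do as well as a penalty.

We prove that it does not, and we find the exact point at which this changes. No schedule of at most $(1-\delta)(n\wedge p)$ steps is efficient, and some schedule of $(n\wedge p)+1$ steps is. Since a step costs of the order of $np$ flops, implicit regularization can be computationally cheap or statistically efficient, but not both. The obstruction is that these methods have residual polynomials with only real zeros. The role of the penalty is to move zeros off the real line.

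Earlier comparisons do not address this question. \citet{Sonthalia} write the iterates of an arbitrary step-size schedule as generalized ridge estimators. \citet{HRS} bound the error of conjugate gradients by a multiple of that of gradient flow, and \citet{Kim} compare the rates of monotone filters. In the positive direction, \citet{NR} observe that geometric averaging over the whole trajectory reproduces ridge regression, and \citet{LGH} approach the optimal spectral filter by fitting the coefficients of a Krylov estimator freely. Our results identify a property that such fast methods must have in order to be efficient under random effects.

\subsection{Our contributions}

Let $N=n\wedge p$, let $p/n\to\gamma\in(0,\infty)$, and fix $\delta\in(0,1)$.
\begin{itemize}
\item Among all Krylov methods with at most $(1-\delta)N$ iterations and at most $m$ non-real zeros, the smallest excess risk lies between constant multiples of $e^{-Cm}$ and $e^{-cm}$. The upper bound is achieved by $m$ steps of RGD. The case $m=0$ covers step-size and momentum schedules, and for them the threshold $N$ is sharp (Theorem~\ref{thm:main}). The design may be correlated and non-Gaussian.
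\item Partial least squares is inefficient for every data-driven number of components (Corollary~\ref{cor:pls}). For Gaussian designs, schedules fixed in advance are inefficient whatever their length, also for stochastic gradients (Theorem~\ref{thm:fixed}).
\item For small signal-to-noise ratios we find the best risk below the threshold exactly. It is that of optimally stopped gradient flow (Theorem~\ref{thm:flow}).
\item Without any assumption on the signal, all iterates below the threshold stay away from the ridge path (Theorem~\ref{thm:dist}). More generally, imitating a continuous, nonvanishing spectral filter takes either boundedly many steps or $(1-o(1))N$ steps, and we say which filters fall in which class (Theorem~\ref{thm:dich}).
\end{itemize}

\subsection{Notation and definitions}

We write $\|x\|_A^2=x^\top Ax$, $\gamma_n=p/n$ and $\hat\Sigma_n=X^\top X/n$. The Lebesgue measure of $S\subset\mathbb R$ is $|S|$, and the cardinality of a finite set $D$ is $\#D$. Polynomials have real coefficients and their zeros are counted with multiplicity. A nonzero polynomial is \emph{real-rooted} if it has no non-real zero. A statement holds \emph{with high probability} (w.h.p.) if it holds on events whose probability tends to one as $n\to\infty$.

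\section{Finite sample properties of unregularized gradient methods}\label{sec:finite}

\subsection{Definition and residual polynomials}

Let $X\neq0$ be an $n\times p$ matrix of rank $N$, with singular value decomposition
\[
X=\sum_{i=1}^N\sqrt{ns_i}\,w_iv_i^\top,\qquad s_1\ge\dots\ge s_N>0,
\]
and let $L(b)=\|y-Xb\|_2^2/(2n)$. To a function $r$ on $(0,\infty)$ we associate the estimator
\[
\hb[r]=\sum_{i=1}^N\bigl(1-r(s_i)\bigr)\frac{w_i^\top y}{\sqrt{ns_i}}\,v_i .
\]
The ridge estimator $\hb_R(\lambda)$ corresponds to $f_\lambda(s)=\lambda/(s+\lambda)$, and gradient flow at time $T$ corresponds to $e^{-Ts}$. For any two functions,
\begin{equation}\label{eq:dist}
\|\hb[r]-\hb[g]\|_2^2=\sum_{i=1}^N\bigl(r(s_i)-g(s_i)\bigr)^2\frac{(w_i^\top y)^2}{ns_i}.
\end{equation}
Every vector in the Krylov space spanned by $\hat\Sigma_n^jX^\top y$, $0\le j<t$, equals $\hb[r]$ for a polynomial $r$ of degree at most $t$ with $r(0)=1$, called a \emph{residual polynomial}. We sort these polynomials by setting
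\[
\cP(t,m)=\{r:\ \deg r\le t,\ r(0)=1,\ r\text{ has at most $m$ non-real zeros}\}.
\]
The next proposition collects essentially classical facts; see \citet[Chapters~6 and~7]{EHN} and, for part (c), \citet{Kindermann}. It concerns the realized values of the parameters, so it does not matter how they were chosen.

\begin{proposition}\label{prop:poly}
Start each of the following methods at $\hb_0=\hb_{-1}=0$.
\begin{enumerate}[label=(\alph*)]
\item The residual polynomials of $t$ steps of $\hb_{k+1}=\hb_k-\eta_k\nabla L(\hb_k)$, with arbitrary $\eta_k\in\mathbb R$, are exactly the members of $\cP(t,0)$.
\item Let $\hb_{k+1}=\hb_k-\eta_k\nabla L(\hb_k)+\mu_k(\hb_k-\hb_{k-1})$ with $\eta_k>0$ and $\mu_k\ge0$. For $0\le m\le t$, every affine combination of $\hb_{t-m},\dots,\hb_t$ has a residual polynomial in $\cP(t,m)$. In particular, $\hb_t$ has one in $\cP(t,0)$.
\item Let $\hb_{k+1}=b_k-\eta\nabla L(b_k)$, where $b_k=\hb_k+\mu_k(\hb_k-\hb_{k-1})$, $\eta>0$ and $\mu_k\ge0$. Then $\hb_t$ has a residual polynomial in $\cP(t,0)$.
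\end{enumerate}
If one of these methods is restarted from the output of another, the residual polynomials multiply.
\end{proposition}

Part (a) includes line search, Barzilai--Borwein steps, and cyclical or very long steps. Part (b) includes the heavy-ball method, Chebyshev iteration, and conjugate gradients, whose iterates are the partial least squares estimators. Part (c) is Nesterov's method with an arbitrary momentum schedule. We refer to all members of $\cP(t,0)$ as \emph{schedules}.

\subsection{Risk measure and the random effects assumption}

Let $y=X\beta+u$, where $X$, $\beta$ and $u$ are independent and, for some $\sigma,\tau>0$,
\begin{equation}\label{eq:re}
\E\beta=0,\qquad \E\beta\beta^\top=\frac{\tau^2}{p}I_p,\qquad \E u=0,\qquad \E uu^\top=\sigma^2I_n .
\end{equation}
For a test point with covariance matrix $\Sigma$, the generalization error and the excess risk are
\[
\mathrm R_\Sigma(\hb)=\E\bigl(\|\hb-\beta\|_\Sigma^2\mid X\bigr),\qquad
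\cE(\hb)=\mathrm R_\Sigma(\hb)-\mathrm R_\Sigma(\hb_R(\lambda_n^*)),\qquad
\lambda_n^*=\frac{\sigma^2}{\tau^2}\gamma_n .
\]
We abbreviate $f=f_{\lambda_n^*}$ and consider two settings.
\begin{enumerate}[label=(\Roman*)]
\item Only \eqref{eq:re} is assumed. The residual polynomial may depend on $X,\Sigma,\sigma$ and $\tau$.
\item In addition, $\beta$ and $u$ are Gaussian. The residual polynomial may also depend on $y$, in any measurable way.
\end{enumerate}
In either setting, $\cE_n(t,m)$ denotes the infimum of $\cE(\hb[r])$ over all permitted ways of choosing $r\in\cP(t,m)$. It is a function of $X$. Part (a) of the next lemma is the computation of \citet[Lemma~2.3]{SS}, written for a general filter.

\begin{lemma}\label{lem:risk}
\begin{enumerate}[label=(\alph*)]
\item Under \eqref{eq:re}, if $r$ does not depend on $y$, then $\cE(\hb[r])$ equals
\begin{equation}\label{eq:excess}
\cE[r]:=\frac{\tau^2}{p}\sum_{i=1}^N v_i^\top\Sigma v_i\Bigl(1+\frac{\lambda_n^*}{s_i}\Bigr)\bigl(r(s_i)-f(s_i)\bigr)^2 .
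\end{equation}
\item In setting (II), $\cE(\hb)=\E(\|\hb-\hb_R(\lambda_n^*)\|_\Sigma^2\mid X)$ for every estimator $\hb$.
\end{enumerate}
\end{lemma}

\subsection{Generalization error of schedules}

Let $\cE^{\GF}_n=\inf_{T\ge0}\cE[s\mapsto e^{-Ts}]$ be the excess risk of optimally stopped gradient flow.

\begin{proposition}\label{prop:finite}
The following holds for every design $X$.
\begin{enumerate}[label=(\alph*)]
\item We have $\cE_n(t,t)\le\|\Sigma\|_2\,\tau^2\bigl(s_1/(s_1+\lambda_n^*)\bigr)^{2t}$, and $t$ steps of RGD achieve this bound.
\item For every function $g$ there are at most $N+1$ positive step-sizes for which unregularized GD ends at $\hb[g]$, whatever $y$ is. In particular, $\cE_n(N+1,0)=0$.
\item If $r(0)=1$ and $r$ is positive and log-concave on $[0,s_1]$, then there is a $T\in(0,1/\lambda_n^*]$ with $|e^{-Ts}-f(s)|\le|r(s)-f(s)|$ for all $s\in[0,s_1]$. In particular, $\cE[r]\ge\cE_n^{\GF}$.
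\end{enumerate}
\end{proposition}

Part (a) is implicit in \citet{SS}. Part (b) shows that their impossibility result for constant step-sizes fails for varying ones, so any lower bound must restrict the length of the schedule or its dependence on $X$. The schedule in (b) uses all the eigenvalues and is not meant for practical use. Part (c) applies to every schedule whose residual polynomial has no zero in $[0,s_1]$. The difficulty lies with the remaining schedules, which may place zeros between individual eigenvalues.

\section{The computational cost of statistical efficiency}\label{sec:asym}

From now on the design is random and $\Sigma=\Sigma_n$.

\begin{assumptions}
We have $X=Z\Sigma_n^{1/2}$, where:
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $\gamma_n\to\gamma\in(0,\infty)$.
\item\label{A2} $\Sigma_n$ is nonrandom, its eigenvalues lie in a fixed interval $[a_0,a_1]\subset(0,\infty)$, and their empirical distribution converges weakly.
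\item\label{A3} The entries of $Z$ are independent with mean zero and variance one. They have uniformly bounded moments of some order larger than four, and uniformly bounded Lebesgue densities.
\end{enumerate}
\end{assumptions}

\begin{remark}[Consequences of the assumptions]\label{rem:ass}
Compared with the design assumptions of \citet{SS}, we add the bound $a_0>0$ and the bound on the densities. Almost surely $N=n\wedge p$. With $\bar s=1+a_1(1+\sqrt\gamma)^2$ we have $s_1\le\bar s$ w.h.p.\ \citep[Lemma~C.1]{SS}. The measure $F_n=N^{-1}\sum_{i\le N}\delta_{s_i}$ converges weakly, almost surely, to a nonrandom law $F$ on $[0,\bar s]$ (\citealp{Pan}; \citealp[Theorem~3.5]{SS}). This law has a continuous density on $(0,\infty)$ \citep{SC}. It has no atom at zero, because $s_i$ is at least $a_0$ times the $i$th eigenvalue of $Z^\top Z/n$, and these follow the Marchenko--Pastur law. Hence $F$ is absolutely continuous, and its density is bounded away from zero on some compact interval $I$ of positive length.
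\end{remark}

These global facts are not enough. If all eigenvalues were double, the schedule of Proposition~\ref{prop:finite}(b) would need only $N/2+1$ steps. We need to know that few eigenvalues are much closer together than the typical spacing.

\begin{lemma}\label{lem:gap}
Assume \ref{A1}--\ref{A3}. For every $\delta>0$ there is an $x>0$ such that, w.h.p., at most $\delta N$ of the gaps $s_j-s_{j+1}$, $1\le j<N$, are at most $x/n$.
\end{lemma}

The proof adapts the method of deleting one row, used for Wigner matrices by \citet{ESY} and \citet{NTV}. It needs no local law and no regularity of the spectral edges.

\subsection{The iteration threshold}

In this and the next subsection $\sigma$ and $\tau$ are fixed, and $\lambda^*=\gamma\sigma^2/\tau^2$. The following is our main result.

\begin{theorem}\label{thm:main}
Assume \ref{A1}--\ref{A3} and either setting (I) or setting (II). For every $\delta\in(0,1)$ there are constants $c,C>0$, not depending on $m$, such that for every fixed integer $m\ge0$, w.h.p.,
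\[
\sigma^2e^{-C(m+1)}\ \le\ \cE_n\bigl((1-\delta)N,\,m\bigr)\ \le\ \cE_n(m,m)\ \le\ a_1\tau^2e^{-cm}.
\]
In particular, for a nonrandom sequence $t_n$, the convergence $\cE_n(t_n,0)\to0$ in probability requires $\liminf_n t_n/N\ge1$, and it holds for $t_n=N+1$.
\end{theorem}

RGD is asymptotically efficient as soon as $t_n\to\infty$, also with the data-driven penalty of \citet[Theorem~3.10]{SS}. A schedule needs $(1-o(1))N$ steps, even if it is designed with knowledge of the data and of $\Sigma_n$, $\sigma$ and $\tau$. More generally, a Krylov method below the threshold with excess risk $\varepsilon$ needs at least of the order of $\log(1/\varepsilon)$ non-real zeros. This is the order of the \emph{total} number of steps that RGD needs. By Proposition~\ref{prop:poly}(b), it is also a lower bound on the length of the window if one averages heavy-ball iterates.

The threshold has a simple source. Between two consecutive zeros, a real-rooted polynomial forms a strongly log-concave arch. An arch is close to a given height on at most two short intervals, and each positive arch uses up two zeros. A polynomial with many arches can therefore fit only about one eigenvalue per degree, unless eigenvalues cluster. A polynomial with a long flat stretch, on the other hand, is controlled in the whole complex plane, and then it cannot imitate the pole of $f$.

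For partial least squares the restriction on $t$ can be dropped. The small advantage of ridge regression over this method, seen in the simulations of \citet{FF}, is thus a first-order effect in the present model.

\begin{corollary}\label{cor:pls}
Assume \ref{A1}--\ref{A3} and setting (II), and let $\hb^{\mathrm{CG}}_t$ be the conjugate gradient iterates for $L$. There is a $c>0$ such that, w.h.p., $\cE(\hb^{\mathrm{CG}}_{\hat t})\ge c$ for every rule $\hat t=\hat t(X,y)$.
\end{corollary}

It can also be dropped for schedules that do not look at the design.

\begin{theorem}\label{thm:fixed}
Assume \ref{A1}, \ref{A2}, \eqref{eq:re}, and that $Z$ has i.i.d.\ standard normal entries. There is a $C>0$ such that, for every $m\ge0$, all integers $t_n$ and all nonrandom $r_n\in\cP(t_n,m)$,
\[
\liminf_{n\to\infty}\E\,\cE(\hb[r_n])\ge\sigma^2e^{-C(m+1)} .
\]
The same bound holds for the methods of Proposition~\ref{prop:poly} with nonrandom parameters if each gradient is replaced by an unbiased mini-batch gradient, the batches being independent of each other and of $(X,\beta,u)$.
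\end{theorem}

\begin{remark}[Scope]
The loss is a constant factor and not a loss in rate. Optimally stopped gradient flow is within a factor $1.22$ of the benchmark \citep[Theorem~3]{AKT}, and our constants are not explicit. Negative momentum and averaging over long windows can create many non-real zeros, and Theorem~\ref{thm:main} constrains them only through that number. Preconditioned and coordinatewise methods leave the Krylov space and are not covered.
\end{remark}

\subsection{Optimal schedules below the threshold}

When the signal-to-noise ratio is small, the best schedule can be identified.

\begin{theorem}\label{thm:flow}
Assume \ref{A1}--\ref{A3} and either setting (I) or setting (II). For every $\delta\in(0,1)$ there is a $\lambda_0$, not depending on $\sigma$ or $\tau$, with the following property. If $\lambda^*>\lambda_0$, $t_n\to\infty$ and $t_n\le(1-\delta)N$, then
\[
\cE_n(t_n,0)-\cE_n^{\GF}\longrightarrow0\quad\text{in probability}.
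\]
\end{theorem}

In this regime a small constant step-size with early stopping is already optimal. Further computation brings nothing up to $(1-\delta)N$ steps, and by step $N+1$ the whole gap has closed. We do not determine $\cE_n(t_n,0)$ exactly for general $\lambda^*$.

\subsection{Results without random effects}

The separation between the two kinds of regularization does not depend on a prior.

\begin{theorem}\label{thm:dist}
Assume \ref{A1}--\ref{A3}. Let $y=X\beta+u$, where $\beta$ is arbitrary and $u\sim\mathcal N(0,\sigma^2I_n)$ is independent of $(X,\beta)$. For every $\delta\in(0,1)$ and every compact $\Lambda\subset(0,\infty)$ there is a $C>0$ such that for every fixed $m\ge0$, w.h.p.,
\[
\|\hb[r]-\hb_R(\lambda)\|_2^2\ge\sigma^2e^{-C(m+1)}
\qquad\text{for all }r\in\cP((1-\delta)N,m)\text{ and }\lambda\in\Lambda .
\]
\end{theorem}

For a deterministic signal the best filter need not be a ridge filter \citep{SKD}, so it is natural to ask which filters a schedule can imitate. Put
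\[
t_n(g,\varepsilon)=\min\Bigl\{t\in\mathbb N:\ \int(r-g)^2\,dF_n\le\varepsilon\ \text{ for some }r\in\cP(t,0)\Bigr\}.
\]
Let $\mathcal L$ be the closure of $\bigcup_t\cP(t,0)$ under locally uniform convergence on $\mathbb C$. Its members are entire functions of the Laguerre--P\'olya class \citep[Chapter~VIII]{Levin}.

\begin{theorem}\label{thm:dich}
Assume \ref{A1}--\ref{A3}, and let $g$ be continuous and without zeros on $[0,\infty)$.
\begin{enumerate}[label=(\alph*)]
\item If $g$ agrees on the support of $F$ with a member of $\mathcal L$, then $t_n(g,\varepsilon)=O_{\Prob}(1)$ for every $\varepsilon>0$.
\item Otherwise, for every $\delta\in(0,1)$ there is an $\varepsilon>0$ with $(1-\delta)N\le t_n(g,\varepsilon)\le N+1$ w.h.p.
\end{enumerate}
\end{theorem}

Case (a) contains gradient flow. Case (b) contains every such $g$ that is rational but not a polynomial, for example the ridge and iterated ridge filters. It is classical that approximation by real-rooted polynomials on an interval forces the limit to be entire; see \citet{CK} and the references there. What is new here is that the conclusion persists for approximation at $N$ random points, for degrees up to $(1-\delta)N$.

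\begin{thebibliography}{99}\small
\bibitem[Ali et~al.(2019)]{AKT} Ali, A., Kolter, J.~Z. and Tibshirani, R.~J. (2019). A continuous-time view of early stopping for least squares regression. \emph{AISTATS}.
\bibitem[Borwein and Erd\'elyi(1995)]{BE} Borwein, P. and Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.
\bibitem[Chihara(1978)]{Chihara} Chihara, T.~S. (1978). \emph{An Introduction to Orthogonal Polynomials}. Gordon and Breach.
\bibitem[Clunie and Kuijlaars(1994)]{CK} Clunie, J.~G. and Kuijlaars, A.~B.~J. (1994). Approximation by polynomials with restricted zeros. \emph{J. Approx. Theory} \textbf{79}.
\bibitem[Engl et~al.(1996)]{EHN} Engl, H.~W., Hanke, M. and Neubauer, A. (1996). \emph{Regularization of Inverse Problems}. Kluwer.
\bibitem[Erd\H{o}s et~al.(2010)]{ESY} Erd\H{o}s, L., Schlein, B. and Yau, H.-T. (2010). Wegner estimate and level repulsion for Wigner random matrices. \emph{Int. Math. Res. Not.}
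\bibitem[Frank and Friedman(1993)]{FF} Frank, I.~E. and Friedman, J.~H. (1993). A statistical view of some chemometrics regression tools. \emph{Technometrics} \textbf{35}.
\bibitem[Hucker et~al.(2025)]{HRS} Hucker, L., Rei\ss, M. and Stark, T. (2025). Comparing regularisation paths of (conjugate) gradient estimators in ridge regression. arXiv:2503.05542.
\bibitem[Kim et~al.(2026)]{Kim} Kim, J., Fu, H., Bartlett, P., Lee, J.~D. and Wu, J. (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.
\bibitem[Kindermann(2021)]{Kindermann} Kindermann, S. (2021). Optimal-order convergence of Nesterov acceleration for linear ill-posed problems. \emph{Inverse Problems} \textbf{37}.
\bibitem[Levin(1980)]{Levin} Levin, B.~Ja. (1980). \emph{Distribution of Zeros of Entire Functions}. Amer. Math. Soc.
\bibitem[Lu et~al.(2026)]{LGH} Lu, T., Goodhill, G.~J. and Hu, H. (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.
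\bibitem[Neu and Rosasco(2018)]{NR} Neu, G. and Rosasco, L. (2018). Iterate averaging as regularization for stochastic gradient descent. \emph{COLT}.
\bibitem[Nguyen et~al.(2017)]{NTV} Nguyen, H., Tao, T. and Vu, V. (2017). Random matrices: tail bounds for gaps between eigenvalues. \emph{Probab. Theory Related Fields} \textbf{167}.
\bibitem[Pan(2010)]{Pan} Pan, G. (2010). Strong convergence of the empirical distribution of eigenvalues of sample covariance matrices with a perturbation matrix. \emph{J. Multivariate Anal.} \textbf{101}.
\bibitem[Rudelson and Vershynin(2015)]{RV} Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.}
\bibitem[Silverstein and Choi(1995)]{SC} Silverstein, J.~W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{J. Multivariate Anal.} \textbf{54}.
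\bibitem[Sonthalia et~al.(2024)]{Sonthalia} Sonthalia, R., Lok, J. and Rebrova, E. (2024). On regularization via early stopping for least squares regression. arXiv:2406.04425.
\bibitem[Stark et~al.(2026)]{SKD} Stark, T., K\"ostenberger, G. and D\"ornemann, N. (2026). Beyond weak convergence of signed spectral measures: eigenvector overlaps and high-dimensional prediction risk. arXiv:2611.14836.
\bibitem[Stark and Steinberger(2025)]{SS} Stark, T. and Steinberger, L. (2025). Implicit vs.\ explicit regularization for high-dimensional gradient descent. arXiv:2502.10578.
\bibitem[Wu et~al.(2025)]{Wu} Wu, J., Bartlett, P.~L., Kakade, S.~M., Lee, J.~D. and Yu, B. (2025). Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251.
\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:finite}}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
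Since $\nabla L(b)=\hat\Sigma_n(b-\hb[0])$, each method multiplies its initial error $b-\hb[0]$ by a polynomial in $\hat\Sigma_n$. This is its residual polynomial, which gives the statement on restarts. In (a) the polynomial is $\prod_{k<t}(1-\eta_ks)$, and the claim follows.

In (b) we have $r_0=1$, $r_1=1-\eta_0s$ and
\[
r_{k+1}=(1+\mu_k-\eta_ks)\,r_k-\mu_kr_{k-1}.
\]
Suppose first that all $\mu_k>0$, and continue the recursion with arbitrary positive parameters. By Favard's theorem \citep[Chapter~I]{Chihara}, the $r_k$ are orthogonal with respect to a positive measure on $\mathbb R$ with infinite support. An affine combination of $r_{t-m},\dots,r_t$ equals one at zero and is orthogonal to all polynomials of degree less than $t-m$. It therefore changes sign at least $t-m$ times and has at most $m$ non-real zeros. The case $\mu_k\ge0$ follows by taking limits, because non-real zeros persist under small perturbations (Hurwitz's theorem).

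In (c) we have $r_{k+1}=(1-\eta s)((1+\mu_k)r_k-\mu_kr_{k-1})$. Substituting $1-\eta s=z^2$ gives $r_k=z^k\pi_k(z)$, where $\pi_0=1$, $\pi_1=z$ and $\pi_{k+1}=(1+\mu_k)z\pi_k-\mu_k\pi_{k-1}$. The $\pi_k$ are real-rooted by the argument for (b). So every zero of $r_k$ has real $z$, and hence real $s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
Complete $v_1,\dots,v_N$ to an orthonormal basis. Given $X$, the second moment matrix of $\hb[r]-\beta$ is diagonal in this basis. Its entries for $i>N$ do not depend on $r$. For $i\le N$ they equal
\[
\frac{\tau^2}{p}r(s_i)^2+\frac{\sigma^2}{ns_i}(1-r(s_i))^2
=\frac{\tau^2}{p}\Bigl[f(s_i)+\Bigl(1+\frac{\lambda_n^*}{s_i}\Bigr)(r(s_i)-f(s_i))^2\Bigr].
\]
This proves (a). In setting (II), $\hb_R(\lambda_n^*)=\E(\beta\mid X,y)$, which proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Write $\lambda=\lambda_n^*$.

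(a) RGD, that is, GD applied to $L(b)+\lambda\|b\|_2^2/2$, with step-size $\eta=1/(s_1+\lambda)$ has the residual polynomial
\[
1-\eta s\sum_{j<t}(1-\eta(s+\lambda))^j=f(s)+\frac{s}{s+\lambda}\Bigl(\frac{s_1-s}{s_1+\lambda}\Bigr)^t .
\]
Insert this into \eqref{eq:excess}.

(b) Take as nodes the point $0$ and the distinct values among the $s_i$. Let $\chi$ be the monic polynomial with a simple zero at each node and no other zeros. Let $\pi$ be the interpolating polynomial of smaller degree with $\pi(0)=1$ and $\pi(s_i)=g(s_i)$. Then $r=\pi+c\chi$ has the same values at the nodes. For large $|c|$ it has one real zero near each node and no others. If $c\chi'(0)<0$, then $r(s_N/2)<0<r(0)$ for large $|c|$, so the zero near the origin is positive too. Use the reciprocals of the zeros as step-sizes.

(c) On $(0,s_1]$ the function $\phi(s)=-s^{-1}\log r(s)$ is nondecreasing, and $\psi(s)=-s^{-1}\log f(s)$ is decreasing with values in $[\psi(s_1),1/\lambda]$. Hence any two of the closed intervals with endpoints $\phi(s)$ and $\psi(s)$ intersect, and so all of them have a common point $T$. The projection of $T$ onto $[\psi(s_1),1/\lambda]$ is again a common point. For this value, $e^{-Ts}$ lies between $r(s)$ and $f(s)$ for every $s\in[0,s_1]$.
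\end{proof}

\section{Proofs of Section~\ref{sec:asym}}

We work on the event $s_1\le\bar s$. Constants $c,C>0$ may change from line to line. They never depend on $n$, on $m$, or on the polynomial under consideration. We use the deterministic lemmas of Appendix~\ref{app:C}.

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Fix $i\le n$ and let $X'$ be $X$ without its $i$th row $x_i$. Define $s_l',w_l',v_l'$ for $l\le N-1$ from the singular value decomposition of $X'$, with the same normalization by $n$. By interlacing, $s_l\ge s_l'\ge s_{l+1}$. Put
\[
\xi_l=x_i^\top v_l'\quad(l\le N-1),\qquad \zeta_l=\xi_l^2+\dots+\xi_{l+5}^2\quad(l\le N-6).
\]

\emph{Step 1: few of the $\xi_l$ and $\zeta_l$ are small.}
We use Theorem~1.1 of \citet{RV}: if a random vector has independent coordinates with densities at most $K$, its orthogonal projection onto any $d$-dimensional subspace has a density at most $(CK)^d$, with $C$ universal. For a set $D$ of $d$ indices, $\sum_{l\in D}\xi_l^2$ is at least $a_0$ times the squared norm of the projection of the $i$th row of $Z$ onto the span of the $\Sigma_n^{1/2}v_l'$, $l\in D$. A ball of radius $h\sqrt d$ in $\mathbb R^d$ has volume at most $(Ch)^d$. Therefore
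\begin{equation}\label{eq:ball}
\Prob\Bigl(\sum_{l\in D}\xi_l^2\le dh^2\Bigm|X'\Bigr)\le(C_1h)^d\qquad\text{for all }h>0 .
\end{equation}
Fix $\varepsilon\in(0,1)$ and put $c_1=1/(2eC_1)$. For $k=\lceil\varepsilon N\rceil$, the probability that $k$ of the $|\xi_l|$ are at most $c_1\varepsilon$ is at most $(eN/k)^k(C_1c_1\varepsilon)^k\le2^{-k}$.

Within one residue class of $l$ modulo $6$, the $\zeta_l$ involve disjoint sets of indices. Choose $c_2>0$ with $eC_1^6c_2^3\le1/2$. By \eqref{eq:ball}, for any $1\le k\le N$, the probability that $k$ of the $\zeta_l$ in a given class are at most $c_2(k/N)^{3/4}$ is at most
\[
\Bigl(\frac{eN}{k}\,C_1^6c_2^3\,(k/N)^{9/4}\Bigr)^k\le2^{-k}(k/N)^{5/4}.
\]
The sum of these bounds over $k$, the six classes and $i$ is $O(n^{-1/4})$. Thus, w.h.p.\ and for all $i$ simultaneously, the set $D_i=\{l\le N-6:|\xi_l|\le c_1\varepsilon\}$ has at most $\varepsilon N$ elements, and
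\begin{equation}\label{eq:recip}
\sum_{l\in D_i}\frac1{\zeta_l}\le\frac6{c_2}\sum_{k\le\varepsilon N}(N/k)^{3/4}\le\frac{24}{c_2}\,\varepsilon^{1/4}N .
\end{equation}

\emph{Step 2: counting small gaps.}
We have $F(\{0\})=0$ and $\sum_j(s_j-s_{j+6})\le6\bar s$. So there are constants $s_*,A>0$ such that, w.h.p., all but $\delta N/2$ indices $j$ satisfy
\[
j\le N-6,\qquad s_{j+6}\ge s_*,\qquad s_j-s_{j+6}\le A/n .
\]
Let $\mathcal T$ be the set of those among them with $s_j-s_{j+1}\le x/n$. Write $w_j(i)$ for the $i$th coordinate of $w_j$, and $\tilde w_j$ for $w_j$ with this coordinate deleted. Delete the $i$th coordinate of the equation $XX^\top w_j/n=s_jw_j$ and multiply by $w_l'^\top$. This gives
\[
w_j(i)\sqrt{s_l'/n}\;\xi_l=(s_j-s_l')\,w_l'^\top\tilde w_j .
\]
Square this identity. Use it once for $l=j$, and once summed over $j\le l\le j+5$. By interlacing and Bessel's inequality, for $j\in\mathcal T$,
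\[
w_j(i)^2\le\frac1{ns_*}\min\Bigl(\frac{x^2}{\xi_j^2},\frac{A^2}{\zeta_j}\Bigr).
\]
We apply the first bound for $j\notin D_i$ and the second for $j\in D_i$. By \eqref{eq:recip},
\[
\#\mathcal T=\sum_{i=1}^n\sum_{j\in\mathcal T}w_j(i)^2
\le\frac N{s_*}\Bigl(\frac{x^2}{c_1^2\varepsilon^2}+\frac{24A^2\varepsilon^{1/4}}{c_2}\Bigr).
\]
This is at most $\delta N/2$ if we choose first $\varepsilon$ and then $x$ small enough.
\end{proof}

For the remaining proofs fix $\delta\in(0,1)$. To handle polynomials that depend on $y$, we allow a small random fraction of the eigenvalues to be discarded. Let $\theta\in\{1-\delta/16,\,1\}$. Let $\mathcal A\subset\{1,\dots,N\}$ contain each index with probability $\theta$, independently of the other indices and of $X$, and put
\[
\nu_n=\frac1N\sum_{i\in\mathcal A}\delta_{s_i}.
\]
For $\theta=1$ this is $F_n$. By the law of large numbers and the continuity of $F$, the distribution function of $\nu_n$ converges uniformly, in probability, to that of $\theta F$.

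Let $\mathcal G(C_0,m)$ be the set of entire functions $h$ that are real on $\mathbb R$ and satisfy
\begin{equation}\label{eq:G}
|h(z)|\le\exp\bigl(C_0(m+1)^4(1+|z|^2)\bigr)\qquad\text{for all }z\in\mathbb C .
\end{equation}
By Montel's theorem this set is compact under locally uniform convergence. Hence, for fixed $C_0$, $m$ and continuous $g$,
\begin{equation}\label{eq:unif}
\sup_{h\in\mathcal G(C_0,m)}\Bigl|\int(h-g)^2d\nu_n-\theta\int(h-g)^2dF\Bigr|\longrightarrow0\quad\text{in probability}.
\end{equation}
The key step is that a polynomial of degree up to $(1-\delta)N$ which fits a continuous target at the eigenvalues must lie in such a set, which does not depend on $n$.

\begin{proposition}\label{prop:rigid}
Let $g$ be continuous and without zeros on $[0,\bar s]$. There are $\varepsilon_0,C_0>0$ such that for every fixed $m$, w.h.p., the following holds. Every nonzero polynomial $r$ of degree at most $(1-\delta)N+1$ with at most $m$ non-real zeros and $\int(r-g)^2d\nu_n\le\varepsilon_0$ belongs to $\mathcal G(C_0,m)$.
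\end{proposition}

\begin{proof}
By Lemma~\ref{lem:gap}, applied with $\delta/8$, there is a $\kappa>0$ such that, w.h.p., any $\delta N/4$ or more of the gaps have total length at least $\kappa$. By absolute continuity there is a $\rho\in(0,1)$ such that $F(B)\le\delta/8$ whenever $|B|\le4\bar s\rho$. Take $\varepsilon$ and $C_0$ from Lemma~\ref{lem:flat} for these $\kappa$, $\rho$ and $g$. Put $g_*=\min_{[0,\bar s]}|g|$ and $\varepsilon_0=\delta(\varepsilon g_*)^2/8$. None of these constants depends on $m$.

W.h.p., $\#\mathcal A\ge(1-\delta/8)N$, and $F_n(B)\le\delta/4$ for every union $B$ of at most $m+1$ intervals with $|B|\le4\bar s\rho$. By \eqref{eq:remez} the latter bound applies to the set $B_\rho$ attached to $r$ in Appendix~\ref{app:C}. By Markov's inequality, at most $\delta N/8$ indices $i\in\mathcal A$ have $|r(s_i)-g(s_i)|>\varepsilon g_*$. Hence the set $S$ of Lemma~\ref{lem:flat} contains at least $(1-\delta/2)N$ eigenvalues.

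This set has at most $(1-\delta)N+1+C_0(m+1)^2$ connected components, and a component that contains $k\ge1$ eigenvalues contains $k-1$ gaps. So $S$ contains at least $\delta N/2-1-C_0(m+1)^2\ge\delta N/4$ gaps for large $n$. Thus $|S|\ge\kappa$, and Lemma~\ref{lem:flat} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:dist}]
We first show that, for compact $\Lambda\subset(0,\infty)$ and fixed $m$, w.h.p.,
\begin{equation}\label{eq:filter}
\int(r-f_\lambda)^2d\nu_n\ge e^{-C(m+1)}\qquad\text{for all }r\in\cP((1-\delta)N,m),\ \lambda\in\Lambda .
\end{equation}
The polynomial $R=r/f_\lambda=(1+s/\lambda)r$ has degree at most $(1-\delta)N+1$ and at most $m$ non-real zeros, and $R(-\lambda)=0$. Apply Proposition~\ref{prop:rigid} with $g=1$. Either $\int(R-1)^2d\nu_n>\varepsilon_0$, or $R\in\mathcal G(C_0,m)$. In the second case, Lemma~\ref{lem:approx} with the interval $I$ of Remark~\ref{rem:ass} gives $\int(R-1)^2dF\ge e^{-C(m+1)}$. By \eqref{eq:unif} the same holds w.h.p.\ for $\nu_n$, for all such $R$ at once, with a larger $C$. Since $r-f_\lambda=f_\lambda(R-1)$ and $f_\lambda\ge c$ on $[0,\bar s]$, we obtain \eqref{eq:filter}.

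Next let $u$ be Gaussian and $\theta=1-\delta/16$. Given $(X,\beta)$, the variables $w_i^\top y$ are independent and normal with variance $\sigma^2$. Whatever their means, each event $|w_i^\top y|\ge\sigma\delta/16$ has conditional probability at least $\theta$. Using auxiliary independent randomization, shrink these events so that they have conditional probability exactly $\theta$, and let $\mathcal A$ be the set of indices whose event occurs. This set has the required law and is independent of $X$. By \eqref{eq:dist}, for all $r$ and $\lambda$,
\begin{equation}\label{eq:lossII}
\|\hb[r]-\hb_R(\lambda)\|_2^2\ge\Bigl(\frac{\sigma\delta}{16}\Bigr)^2\frac{N}{n\bar s}\int(r-f_\lambda)^2d\nu_n .
\end{equation}
Together with \eqref{eq:filter}, this proves Theorem~\ref{thm:dist}.

For Theorem~\ref{thm:main}, choose $\Lambda$ to contain all $\lambda_n^*$. In setting (II), let $\Omega_n$ be the event of Theorem~\ref{thm:dist}. Lemma~\ref{lem:risk}(b) gives
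\[
\cE_n((1-\delta)N,m)\ge a_0\sigma^2e^{-C(m+1)}\,\Prob(\Omega_n\mid X),
\]
and $\Prob(\Omega_n\mid X)\to1$ in probability. In setting (I), formula \eqref{eq:excess} and the identity $\tau^2\lambda_n^*/p=\sigma^2/n$ give
\begin{equation}\label{eq:lossI}
\cE[r]\ge a_0\sigma^2\frac{N}{n\bar s}\int(r-f)^2dF_n ,
\end{equation}
and we use \eqref{eq:filter} with $\theta=1$. The upper bounds and the statement on $t_n=N+1$ follow from Proposition~\ref{prop:finite}(a) and (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pls}]
By Lemma~\ref{lem:risk}(b) it suffices to show that $\inf_t\|\hb_t^{\mathrm{CG}}-\hb_R(\lambda_n^*)\|_2\ge c$ w.h.p. For $t\le N/2$ this follows from Theorem~\ref{thm:dist} and Proposition~\ref{prop:poly}(b). The iterate $\hb^{\mathrm{CG}}_t=\hb[r_t]$ minimizes $L$ over the Krylov space. Comparing $r_t$ with $(1-s/\bar s)^t$, we get for all $t>N/2$
\[
\frac1n\sum_ir_t(s_i)^2(w_i^\top y)^2\le\frac1n\sum_i(1-s_i/\bar s)^N(w_i^\top y)^2 .
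\]
The conditional mean of the right-hand side given $X$ is at most $C\int(1-s/\bar s)^NdF_n$. This tends to zero in probability because $F(\{0\})=0$. On the other hand, $n^{-1}\sum_if(s_i)^2(w_i^\top y)^2\ge c$ w.h.p. The triangle inequality and \eqref{eq:dist} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
We claim that there is a $\kappa>0$ such that, for large $n$,
\begin{equation}\label{eq:wegner}
\E F_n(S)\le1/4\qquad\text{for every nonrandom Borel set $S$ with }|S|<\kappa .
\end{equation}
By Lemma~\ref{lem:gap} and $F(\{0\})=0$, there are $s_*>0$ and $0<\alpha\le1/(16\sqrt\gamma)$ such that, w.h.p., all but $N/16$ indices satisfy $j\ge2$, $s_j\ge s_*$ and $s_{j-1}-s_j>\alpha\bar s/n$. For these indices the intervals $[s_j,(1+\alpha/n)s_j]$ are disjoint and have length at least $\alpha s_*/n$. Let $U$ be uniform on $[1,1+\alpha/n]$ and independent of $X$. By Pinsker's inequality, the laws of $Z$ and $\sqrt U Z$ are within total variation distance $\sqrt{np}\,\alpha/n$. Therefore
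\[
\E F_n(S)\le\alpha\sqrt{\gamma_n}+\E\,\frac1N\sum_j\Prob(Us_j\in S\mid X)
\le\frac18+o(1)+\frac{n|S|}{N\alpha s_*},
\]
which proves \eqref{eq:wegner}.

Choose $\rho\in(0,1)$ such that $F(B)\le1/8$ whenever $|B|\le4\bar s\rho$. Apply Lemma~\ref{lem:flat} with $g=1$ to the nonrandom polynomial $R=r_n/f$, and let $\varepsilon$, $C_0$ and $S$ be as given there. If $\int(R-1)^2dF_n>\varepsilon^2/4$ with probability at least $1/3$, then \eqref{eq:lossI} gives $\E\,\cE[r_n]\ge c\sigma^2$ for large $n$.

Otherwise, with probability at least $2/3-o(1)$, both $B_\rho$ and $\{|R-1|>\varepsilon\}$ have $F_n$-measure at most $1/4$, so that $F_n(S)\ge1/2$. Then $\E F_n(S)>1/4$ for large $n$, and $|S|\ge\kappa$ by \eqref{eq:wegner}. Hence $R\in\mathcal G(C_0,m)$. Now Lemma~\ref{lem:approx}, \eqref{eq:unif} and \eqref{eq:lossI} give $\cE[r_n]\ge\sigma^2e^{-C(m+1)}$ w.h.p. Since $\cE[r_n]\ge0$, the first assertion follows.

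A mini-batch gradient is affine in its argument, and the batch is independent of the current iterates. So the conditional means of the iterates given $(X,\beta,u)$ obey the full-batch recursion. By Jensen's inequality the risk is at least that of the full-batch method.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Write $\lambda=\lambda_n^*$ and $\phi_r(s)=(f(s)-r(s))/s$. By \eqref{eq:excess}, $\cE[r]^{1/2}$ is a Lipschitz function of $\phi_r\in C[0,\bar s]$, uniformly in $n$.

For the upper bound, Proposition~\ref{prop:finite}(c) allows us to restrict the infimum defining $\cE_n^{\GF}$ to $T\le1/\lambda$. As $t\to\infty$, $s^{-1}\{(1-Ts/t)^t-e^{-Ts}\}\to0$ uniformly for bounded $s$ and $T$. Hence $\cE_n(t_n,0)\le\cE_n^{\GF}+o(1)$.

For the lower bound, in setting (I) put $\theta=1$ and $\ell(r)=\cE[r]$. In setting (II) take $\nu_n$ as in \eqref{eq:lossII} and $\ell(r)=\|\hb[r]-\hb_R(\lambda)\|^2_{\Sigma_n}$. By \eqref{eq:lossII} and \eqref{eq:lossI}, in both cases
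\[
\ell(r)\ge c_*\sigma^2\int(r-f)^2d\nu_n ,
\]
with $c_*>0$ independent of $\sigma$ and $\tau$. Taking $T=1/\lambda$ and using $|e^{-x}-(1+x)^{-1}|\le x^2/2$, we get for $\lambda\ge\bar s$
\[
\cE_n^{\GF}\le a_1\tau^2(\bar s/\lambda)^3=a_1\gamma_n\bar s^3\sigma^2\lambda^{-4}.
\]

Take $\varepsilon_0$ and $C_0$ from Proposition~\ref{prop:rigid} with $g=1$. The members of $\mathcal G(C_0,0)$ with a zero in $[0,\bar s]$ form a compact set. By the identity theorem none of them equals $1$ on $I$, so their $L^2(F)$ distance from $1$ is bounded below. By \eqref{eq:unif} there is thus an $\varepsilon_1\in(0,\varepsilon_0]$, independent of $\sigma$ and $\tau$, such that w.h.p.\ every $r\in\cP((1-\delta)N,0)$ is of one of two kinds:
\begin{enumerate}[label=(\roman*)]
\item $\int(r-1)^2d\nu_n>\varepsilon_1$;
\item $r\in\mathcal G(C_0,0)$ and $r$ has no zero in $[0,\bar s]$.
\end{enumerate}
In case (i), $|f-1|\le\bar s/\lambda$ gives $\ell(r)\ge c_*\sigma^2\varepsilon_1/4\ge\cE_n^{\GF}$ once $\lambda$ exceeds a constant $\lambda_0$. In case (ii), $r$ is positive and log-concave on $[0,\bar s]$, so $\cE[r]\ge\cE_n^{\GF}$ by Proposition~\ref{prop:finite}(c). This completes the proof in setting (I).

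In setting (II) we have $\ell(r)=\|\phi_r(\hat\Sigma_n)X^\top y/n\|_{\Sigma_n}^2$. For a fixed continuous function $\phi_r$, this is a Gaussian quadratic form given $X$, with mean $\cE[r]$ and variance $O(1/n)$. Its square root is Lipschitz in $\phi_r$, with constant $\sqrt{a_1}\|X^\top y\|_2/n=O_{\Prob}(1)$. Since $r(0)=f(0)=1$, the functions $\phi_r$ arising in case (ii) lie in a fixed compact subset of $C[0,\bar s]$. A finite net therefore shows that $\ell(r)-\cE[r]=o_{\Prob}(1)$ uniformly in case (ii). Thus $(\cE_n^{\GF}-\inf_r\ell(r))_+\to0$ in probability. This variable is bounded, so its conditional mean given $X$ also tends to zero in probability. Lemma~\ref{lem:risk}(b) gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
In case (a) there is a fixed $r\in\bigcup_t\cP(t,0)$ with $\int(r-g)^2dF<\varepsilon$, and $F_n\to F$. In case (b), the upper bound is the interpolation in the proof of Proposition~\ref{prop:finite}(b). For the lower bound take $\varepsilon_0$ and $C_0$ from Proposition~\ref{prop:rigid} with $\theta=1$. The set $\mathcal L\cap\mathcal G(C_0,0)$ is compact, and no member agrees with $g$ on the support of $F$. So there is an $\varepsilon\in(0,\varepsilon_0]$ with $\int(h-g)^2dF\ge2\varepsilon$ for all its members $h$. By Proposition~\ref{prop:rigid} and \eqref{eq:unif}, w.h.p.\ no $r\in\cP((1-\delta)N,0)$ has $\int(r-g)^2dF_n\le\varepsilon$.
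\end{proof}

\section{Further technical results}\label{app:C}

This section is deterministic. If $q$ is real-rooted with zeros $z_k$, then on $\mathbb R$, away from the zeros,
\begin{equation}\label{eq:concave}
(\log|q|)''(s)=-\sum_k(s-z_k)^{-2}.
\end{equation}
The first lemma is a form of the classical estimate behind the Laguerre--P\'olya theorem. Its point is that the degree does not appear.

\begin{lemma}\label{lem:growth}
Let $q$ be real-rooted with no zero in $[x-h,x+h]$, and suppose that $|\log(q(x\pm h)/q(x))|\le A$. Then
\[
|q(x+z)|\le|q(x)|\exp\bigl(A|z|/h+A|z|^2/h^2\bigr)\qquad\text{for all }z\in\mathbb C .
\]
\end{lemma}

\begin{proof}
Write $q(x+z)=q(x)\prod_k(1+\alpha_kz)$ with real $\alpha_k$, $|\alpha_k|<1/h$. The sum $\sum_k\alpha_k$ is the derivative at $x$ of the concave function $\log|q|$, so $|\sum_k\alpha_k|\le A/h$. Moreover, $h^2\sum_k\alpha_k^2\le-\sum_k\log(1-\alpha_k^2h^2)\le2A$. Now use $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ for $w\in\mathbb C$.
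\end{proof}

A nonzero polynomial with at most $m$ non-real zeros factors uniquely as $Pq$, where $q$ is real-rooted, $P>0$ on $\mathbb R$, $\deg P\le m$ and $\max_{[0,\bar s]}P=1$. For $\rho\in(0,1)$ we attach to it the set
\[
B_\rho=\{s\in[0,\bar s]:P(s)<\rho^m\},
\]
which is a union of at most $m+1$ intervals and is empty if $P$ is constant.

We use three standard inequalities for a polynomial $\pi$ of degree at most $d$ and a compact interval $J$ \citep[see][]{BE}:
\[
\max_J|\pi|\le\Bigl(\frac{4|J|}{|B|}\Bigr)^d\sup_B|\pi|,\qquad
|\pi(z)|\le\bigl(C_J(1+|z|)\bigr)^d\max_J|\pi|,\qquad
\max_J|\pi|\le\frac{d+1}{|J|^{1/2}}\|\pi\|_{L^2(J)} .
\]
They are due to Remez, Bernstein and Nikolskii, respectively. Here $B\subset J$ has positive measure, $z\in\mathbb C$, and $C_J\ge1$ depends only on $J$. The first two give
\begin{equation}\label{eq:remez}
|B_\rho|\le4\bar s\rho,\qquad|P(z)|\le\bigl(C(1+|z|)\bigr)^m .
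\end{equation}

\begin{lemma}\label{lem:flat}
Let $\kappa>0$ and $\rho\in(0,1)$, and let $g$ be continuous on $[0,\bar s]$ with $g_*=\min|g|>0$. There are $\varepsilon,C_0>0$ with the following property. For all $t$ and $m$, and every nonzero polynomial $r$ of degree at most $t$ with at most $m$ non-real zeros, there is a set $S\subset[0,\bar s]$ such that:
\begin{enumerate}[label=(\roman*)]
\item $S$ contains every $s\in[0,\bar s]\setminus B_\rho$ with $|r(s)-g(s)|\le\varepsilon g_*$;
\item $S$ is a union of at most $t+C_0(m+1)^2$ intervals;
\item if $|S|\ge\kappa$, then $r$ satisfies \eqref{eq:G}.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\varepsilon=\min\{1/4,\kappa^2/(32\bar s^2)\}$ and write $r=Pq$. We partition $[0,\bar s]\setminus B_\rho$ into $Q\le C(m+1)^2$ intervals, called cells, on each of which $\log P$ and $\log|g|$ vary by at most $\varepsilon$. Single points are allowed as cells. To do so, cut along a fixed grid that is fine enough for $\log|g|$. If $P$ is not constant, cut also where $P=\rho^m$ and where $P=e^{-j\varepsilon}$ for an integer $0\le j\le m\log(1/\rho)/\varepsilon$. Each of these equations has at most $m$ solutions.

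For each cell $J$ let $c_J$ be the value of $g/P$ at some point of $J$, and define
\[
S=\bigcup_J\bigl\{s\in J:\ e^{-4\varepsilon}\le q(s)/c_J\le e^{4\varepsilon}\bigr\}.
\]
A point $s$ as in (i) has $|\log(r(s)/g(s))|\le2\varepsilon$. Since $q=(r/g)(g/P)$, it lies in $S$.

Call the connected components of the sets $\{s\in J:q(s)/c_J>0\}$ \emph{arches}. Between two consecutive arches of the same cell, $q$ has at least two zeros. So there are at most $t/2+Q$ arches. On an arch, $\log|q|$ is concave by \eqref{eq:concave}. Hence $S$ meets the arch in at most two intervals, on each of which $\log|q|$ is monotone and varies by at most $8\varepsilon$. This gives at most $t+2Q$ intervals and proves (ii).

Apart from at most two arches per cell, every arch is an interval $(z,z')$ whose endpoints are zeros of $q$. On such an arch, \eqref{eq:concave} gives $(\log|q|)''\le-8/(z'-z)^2$. On a subinterval of length $\ell$ on which $\log|q|$ is monotone, it therefore varies by at least $4\ell^2/(z'-z)^2$. So each of the two intervals has length at most $\sqrt{2\varepsilon}\,(z'-z)$. The arches are disjoint, and hence those of this type contribute at most $2\sqrt{2\varepsilon}\,\bar s\le\kappa/2$ to $|S|$.

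If $|S|\ge\kappa$, one of the at most $4Q$ remaining intervals has length at least $\kappa/(8Q)$. Let $[x-h,x+h]$ be its closure, so that $1/h\le C(m+1)^2$. On it $q$ has no zero, $\log|q|$ varies by at most $8\varepsilon\le2$, and $|q|\le e\rho^{-m}\max|g|$. Lemma~\ref{lem:growth} with $A=2$ and the bound on $P$ in \eqref{eq:remez} now give \eqref{eq:G}.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $I\subset[0,\bar s]$ be a compact interval of positive length, and let $D\ge\bar s$ and $C_0>0$. There is a $C>0$ such that, for all $m$, the following holds. If a nonzero polynomial $R$ has at most $m$ non-real zeros, satisfies \eqref{eq:G}, and vanishes somewhere in $[-D,D]$, then
\[
\|R-1\|_{L^2(I)}\ge e^{-C(m+1)} .
\]
\end{lemma}

\begin{proof}
Put $\Delta=\|R-1\|_{L^2(I)}$, $K=C_I(1+D)$ and $M=\max_{|z|=4KD}|R(z)-1|$. By Cauchy's estimates, the Taylor polynomial of $R-1$ of degree $d$ at the origin differs from $R-1$ by at most $M(4K)^{-d}$ on $[-D,D]$. Applying the inequalities of Nikolskii and Bernstein to it, we obtain for every $d\ge0$
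\begin{align}
\max_I|R-1|&\le C(d+1)\bigl(\Delta+M4^{-d}\bigr),\label{eq:in}\\
1\le\max_{[-D,D]}|R-1|&\le C(d+1)\bigl(K^d\Delta+M4^{-d}\bigr).\label{eq:out}
\end{align}
By \eqref{eq:G}, $M\le e^{C(m+1)^4}$. Take for $d$ a large multiple of $(m+1)^4$ in \eqref{eq:in}. This gives
\[
\max_I|R-1|\le C(m+1)^4\Delta+1/4 .
\]
If the right-hand side exceeds $1/2$, then $\Delta\ge c(m+1)^{-4}$ and we are done. So assume that $1/2\le R\le3/2$ on $I$.

This improves the bound on $M$. Write $R=Pq$, and take $\rho=|I|/(32\bar s)$ and $h=|I|/4$. By \eqref{eq:remez}, $|B_\rho|\le|I|/8$. Hence the middle half of $I$ contains a point $x$ such that none of $x-h$, $x$, $x+h$ lies in $B_\rho$. At these three points $1/2\le q\le\frac32\rho^{-m}$, and $q$ has no zero in $I$. Lemma~\ref{lem:growth} with $A=\log3+m\log(1/\rho)$, together with \eqref{eq:remez}, yields $M\le e^{C(m+1)}$.

Finally, take for $d$ a large multiple of $m+1$ in \eqref{eq:out}. Then $1\le e^{C(m+1)}\Delta+1/2$, which proves the lemma.
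\end{proof}

\end{document}
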